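# COMMIT CERTIFICATES WITHOUT CONCENTRATION EVENTS: A SHORT PROOF FOR EVIDENCE-GATED ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A supervisor for an adaptive filter must decide when a candidate may replace the trusted filter, and it can measure only one of the two at a time. The main theorem on *Evidence-Gated Adaptation* (EGA; Anonymous, 2027, Thm. 1) says that its betting test certifies a run-average conditional-mean improvement despite this delay. We give a two-step proof under the same hypotheses: an exogenous environment, winsorized drift at most $\kappa$ per interval, and trial probes at rate $q$. One step is a telescoping sum. The other is Ville's inequality for a single supermartingale. Neither concentration argument of the original proof is needed. For the unchanged test, the failure probability falls from $\delta/3+\delta_g$ to $\delta/3$, and the constant drift charge falls from $2\kappa/q$ to $\kappa/q$. When probe times depend only on the supervisor's coins, as in the original theorem, the same proof gives the version charged at the realized delays.

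## 1 INTRODUCTION

A noise-cancelling headphone plays one filter at a time. To compare a candidate with its trusted *anchor*, EGA measures one of them, waits a random number of intervals, measures the other, and bets that the candidate wins by more than a margin $\gamma$. It *commits* the candidate when the betting wealth crosses a threshold. The commit certificate turns that crossing into a statement about the two filters at equal times.

The original proof (Anonymous, 2027, App. A.11) handles three sources of randomness separately. It uses a Chernoff bound for the waiting times, Azuma–Hoeffding for the stored measurements, and Ville's inequality for the wealth. We instead condition just *before the first measurement of each pair*. At that moment the stored value and the wait both lie in the future, so only their means matter.

**Contributions.** *(1) A shorter proof.* Under the original hypotheses (Secs. 3–5), we prove all three parts of the certificate (App. A.2). The only quoted result is Ville's inequality. *(2) Better constants.* The auxiliary failure probability $\delta_g$ disappears and the constant drift charge is halved. This form needs only a lower bound $q$ on the conditional probe rate. *(3) An explicit run average.* The original statement gives no formula for its run average. We average over the intervals at which measurements are stored, where the original telescoping argument starts. A supplement covers the intervals at which bets settle, for the deployed constants and at the original charge $2\kappa/q$ (App. A.3).

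## 2 RELATED WORK

**Commit gates.** The protocol, the theorem, the error-spending schedule and the idea of telescoping drift across a wait are due to Anonymous (2027). We know of no other proof of that theorem. PACE (Shawn, 2026) also commits on a betting crossing, but it evaluates both contenders on the same instances, so no delay arises within a pair.

**Inference for running averages.** The wealth is a mixture of constant-fraction bets (Waudby-Smith & Ramdas, 2024). Howard et al. (2021) give confidence sequences for running averages of conditional means. Choe & Ramdas (2023) stress the difference between a null that holds at every step and one that holds on average. The supermartingale in our Step 2 is not new. After rescaling, each of its components is that of Mineiro (2022, Def. 1) with a constant predictor, and we repeat its one-line verification.

**Delayed evidence.** Conditioning on the information available before a delay is standard for lagged forecasts (Henzi & Ziegel, 2022; Arnold et al., 2023). Our Step 1 is the usual argument for Wald's identity (Wald, 1944). What we add is that, with this conditioning, these two elementary steps prove the whole certificate.

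## 3 THE COMPARISON PROBLEM

**Losses.** An environment $\xi$ determines, for every interval $t$ and filter $\theta$, a vector $L_t(\theta)\in\mathbb R^m$ of log block energies. It is defined whether or not $\theta$ is played, and the energies are continuous in $\theta$. Let $U_t$ be the gate's randomness at interval $t$. Let $\mathcal F_t$ contain the environment, the adapter's randomness and the gate's randomness through $t$, so that $L_t(\theta)$ is $\mathcal F_t$-measurable.

**The certified quantity.** Write $\varphi(v)=m^{-1}\sum_{b=1}^m\mathrm{clip}(v_b,\pm c)$, an odd function with values in $[-c,c]$. For a frozen candidate $W$ and anchor $a$, the same-time winsorized improvement and its conditional mean are

$$D_t=\varphi\big(L_t(a)-L_t(W)\big),\qquad g_t=\mathbb E[D_t\mid\mathcal F_{t-1}].\tag{1}$$

## 4 COMMIT TRIALS

**Probes.** An indicator $B_t$, determined by $\mathcal F_{t-1}$ and $U_t$, marks the intervals at which an open trial takes a measurement. It satisfies

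$$\mathbb P(B_t=1\mid\mathcal F_{t-1})\ge q>0.\tag{2}$$

The schedule is *coin-driven* if $B_t$ depends on $U_t$ alone. The original theorem has a coin-driven schedule of rate $q=0.15$.

**Bets.** A trial opens at the end of some interval $\sigma$. Using only $\mathcal F_\sigma$, the gate decides to open it, freezes $(W,a)$, and assigns an index $k\ge0$ that no other trial receives. Let $s_1<t_1<s_2<t_2<\cdots$ be the successive intervals after $\sigma$ with $B_t=1$, and let $\Gamma_j=t_j-s_j$. At $s_j$ the gate measures either filter and stores the result. At $t_j$ it measures the other and forms

$$Y_j=\begin{cases}\varphi\big(L_{s_j}(a)-L_{t_j}(W)\big)&\text{if $a$ was stored,}\\ \varphi\big(L_{t_j}(a)-L_{s_j}(W)\big)&\text{if $W$ was stored.}\end{cases}$$

In the original notation, $Y_j=-\bar Z^{\rm tr}_j$. For $\gamma>0$ and a finite grid $\mathcal H\subset(0,1/(c+\gamma))$, the wealth is

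$$E_n=\frac1{|\mathcal H|}\sum_{\eta\in\mathcal H}\prod_{j\le n}\big(1+\eta(Y_j-\gamma)\big).\tag{3}$$

**Events.** Fix $\delta\in(0,1)$ and put $\delta_k=2\delta/(\pi^2(k+1)^2)$, so that $\sum_{k\ge0}\delta_k=\delta/3$. Bet $j$ is placed if the trial is still open when interval $t_j$ begins. A commit after $n$ bets requires $E_n\ge1/\delta_k$. It installs $W$ as the anchor and ends the trial. Any non-anticipating rule may also end the trial without a commit. This covers EGA's wealth floor, bet budget, rollbacks and demotions.

## 5 THEORY

Both assumptions come from Anonymous (2027, Apps. A.1 and A.9). The second is the winsorized form which that paper takes as its primitive. The full statement and proof are in App. A.

**Assumption 1 (Exogeneity).** *For every $t$, the sequence $(U_t,U_{t+1},\dots)$ is independent of $\mathcal F_{t-1}$ and $\xi$ jointly.*

**Assumption 2 (Winsorized drift).** *For every $t$, every filter $\theta$ and every $\mathcal F_{t-1}$-measurable $A\in\mathbb R^m$,*

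$$\Big|\,\mathbb E\big[\varphi(A-L_t(\theta))-\varphi(A-L_{t-1}(\theta))\,\big|\,\mathcal F_{t-1}\big]\Big|\le\kappa.$$

**Theorem 1 (Commit certificate, informal).** *Under Assumptions 1–2 and the rate bound (2), for any adapter and any calibration model, with probability at least $1-\delta/3$ every committed filter beats the outgoing anchor by more than $\gamma-\kappa/q$ in run-average winsorized conditional mean.*

**Remark (deployed reading).** EGA uses $\gamma=0.5$ and $q=0.15$. If Assumption 2 holds at the reported median drift $\kappa=0.019$, the margin is about $0.37$ nats, against the original $0.24$. If it holds at the reported p95 level $\kappa=0.070$, the margin is about $0.03$ nats, where the original bound gives none.

## 6 LIMITATIONS AND CONCLUSION

Like the original, the certificate compares one pair of filters during one trial, in winsorized log energy. It gives no cumulative-harm bound. It does not cover rules that suspend trial probes in violation of (2). Assumption 2 also restricts the size of one-step fluctuations (Eq. 6), so the reported averages of signed increments do not verify it. Within these limits, the certificate needs only the mean wait and one maximal inequality.

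## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## A PROOFS

### A.1 NOTATION AND PRELIMINARIES

**Ville's inequality** (Ville, 1939). A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists n:M_n\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

**Information before a measurement.** Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $U_t$. The times $s_j$ and $t_j$ are stopping times for $(\mathcal G_t)$, and $Y_j$ is $\mathcal G_{s_{j+1}}$-measurable. By Assumption 1, a bounded function of $\mathcal F_{t-1}$ and $\xi$ has the same conditional mean given $\mathcal G_t$ as given $\mathcal F_{t-1}$. We may therefore condition on $\mathcal G_t$ in (1) and in Assumption 2.

**Frozen filters.** Assumption 2 extends to $\mathcal F_{t-1}$-measurable $\theta$. For countably valued $\theta$, split into cases. In general, round $\theta$ to finer and finer lattices, and use continuity and bounded convergence.

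**Ended trials.** Losses exist for unplayed filters, so we define $s_j,t_j,Y_j$ and $E_j$ for all $j$, storing $W$ by convention once the trial has ended. The bets actually placed form an initial segment of this sequence.

### A.2 THE COMMIT CERTIFICATE

**Theorem 1 (full statement).** *Run the trials of Sec. 4 under Assumptions 1–2, with any adaptation process and any calibration model.*

*(a) (Fixed pair.) Each trial starts from wealth $1$ at its own level $\delta_k$. All its bets compare the same pair $(W,a)$, and a commit installs that $W$.*

*(b) (Validity of the bets.) Whichever side is stored, no measurement enters two bets. If $\mathbb E[Y_j\mid\mathcal G_{t_j}]\le\gamma$ at every placed bet, the wealth stopped at the end of the trial is a nonnegative supermartingale.*

*(c) (Certificate.) With probability at least $1-\delta/3$, simultaneously over all trials, a commit after $n$ bets implies*

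$$\frac1n\sum_{j\le n}g_{s_j}>\gamma-\frac{\kappa}{q}.$$

*For a coin-driven schedule, the same statement holds with $1/q$ replaced by the realized average gap $\bar\Gamma=n^{-1}\sum_{j\le n}\Gamma_j$.*

*Proof.* Part (a) holds by construction, and the pairs $\{s_j,t_j\}$ are disjoint. Under the null in (b), each placed factor of (3) is positive with mean at most $1$ given $\mathcal G_{t_j}$. That $\sigma$-field determines the earlier factors and whether bet $j$ is placed, which proves (b).

For (c), fix integers $k$ and $\sigma$, and condition on the $\mathcal F_\sigma$-event that trial $k$ opens at $\sigma$. Put $\mu_j=\mathbb E[Y_j\mid\mathcal G_{s_j}]$.

*Step 1: drift costs $\kappa$ times the mean wait.* On $\{s_j=s\}$, let $R_u$ be the value $Y_j$ would take if its second measurement were made at interval $u\ge s$. Thus $R_u=\pm\varphi(A-L_u(\theta))$, with $A$ the stored vector and $\theta$ the other filter. Since $R_s=D_s$,

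$$Y_j=D_s+\sum_{u>s}\mathbf 1\{t_j\ge u\}\,(R_u-R_{u-1}).$$

The indicator, the sign, $A$ and $\theta$ are all $\mathcal F_{u-1}$-measurable. By Assumption 2, the $u$-th term therefore has mean at most $\kappa\mathbf 1\{t_j\ge u\}$ given $\mathcal G_u$. By (2), $\mathbb E[\Gamma_j\mid\mathcal G_{s_j}]\le\sum_{i\ge0}(1-q)^i=1/q$. The series is dominated by the integrable variable $2c\,\Gamma_j$, so we may take means term by term:

$$\mu_j\;\le\;g_{s_j}+\kappa\,\mathbb E[\Gamma_j\mid\mathcal G_{s_j}]\;\le\;g_{s_j}+\kappa/q.\tag{4}$$

*Step 2: a crossing certifies the average of the $\mu_j$.* Define

$$M_n=\frac1{|\mathcal H|}\sum_{\eta\in\mathcal H}\prod_{j\le n}\big(1+\eta(Y_j-\gamma)\big)\,e^{-\eta(\mu_j-\gamma)}.\tag{5}$$

Given $\mathcal G_{s_j}$, the $j$-th factor has mean $(1+x)e^{-x}\le1$, where $x=\eta(\mu_j-\gamma)$. So $M_n$ is a nonnegative supermartingale for $(\mathcal G_{s_{n+1}})_{n\ge0}$. By Ville's inequality, except with probability $\delta_k$, we have $M_n<1/\delta_k$ for all $n$. A commit then has $M_n<E_n$, and comparing (5) with (3) forces $\sum_{j\le n}(\mu_j-\gamma)>0$. With (4), this is the claimed inequality. Averaging over $\sigma$ and summing over $k$ bounds the failure probability by $\sum_k\delta_k=\delta/3$.

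For a coin-driven schedule, run the same argument with all of $U_1,U_2,\dots$ added to every $\mathcal G_t$. Assumption 1 still lets us condition on $\mathcal G_t$ in (1) and in Assumption 2. Now $\Gamma_j$ is $\mathcal G_{s_j}$-measurable, so the first inequality of (4) reads $\mu_j\le g_{s_j}+\kappa\Gamma_j$. Step 2 is unchanged. $\square$

**Remark (the original statement).** The original theorem asserts the margin $\gamma-\kappa_{\rm tr}$ with probability at least $1-\delta/3-\delta_g$. It defines $\kappa_{\rm tr}=\kappa\bar\Gamma$ and then replaces $\bar\Gamma$ by $2/q$ through a tail bound. Part (c) gives each version directly, with $\delta_g=0$. The constant version holds even in trials where $\bar\Gamma>2/q$.

**Remark (the original proof).** Two points left open there are settled here. First, its null is imposed throughout a trial, and rejecting such a null does not by itself bound an average. The exponential factor in (5) supplies that step. Second, its Azuma deviation is charged to neither the margin nor the threshold. Here no such deviation arises.

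### A.3 SUPPLEMENT: AVERAGING AT THE BET TIMES

Theorem 1 does not use this subsection. It shows that the original constant also holds if the run average is taken over the times $t_j$.

**Proposition 1.** *In the setting of Theorem 1, take the deployed constants $c=2$, $\gamma=0.5$ and $\max\mathcal H\le0.35$. With probability at least $1-\delta/3$, every commit after $n$ bets satisfies $n^{-1}\sum_{j\le n}g_{t_j}>\gamma-2\kappa/q$.*

*Proof.* Write $\Delta=L_u(\theta)-L_{u-1}(\theta)$ and $\rho_u^\pm(\theta)=m^{-1}\sum_b\min\{(\pm\Delta_b)^+,2c\}$. Taking $A=L_{u-1}(\theta)\pm(c,\dots,c)$ in Assumption 2 gives

$$\mathbb E[\rho_u^\pm(\theta)\mid\mathcal F_{u-1}]\le\kappa.\tag{6}$$

Let $P_j$ be the sum over $s_j<u\le t_j$ of $\rho_u^+(W)$ if $W$ was stored, and of $\rho_u^-(a)$ otherwise. The clip is nondecreasing and $1$-Lipschitz, with range of length $2c$. Moving the stored measurement from $s_j$ to $t_j$ one interval at a time therefore gives $Y_j-D_{t_j}\le P_j$. Summing (6) as in Step 1 gives $\mathbb E[P_j\mid\mathcal G_{s_j}]\le\kappa/q$.

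Next, for $w,x\in[-0.875,0.525]$,

$$(1+w)e^{-x}\le1+2(w-x)^+.\tag{7}$$

For $w\le x$ the left side is at most $1$. For $w\ge x$ both sides are affine in $w$, so it remains to check $w=0.525$, that is, $1.525\,e^{-x}\le2.05-2x$. By convexity the endpoints suffice. The left side is below $3.66<3.8$ at $x=-0.875$ and below $0.91<1$ at $x=0.525$.

Apply (7) with $w=\eta(\mathbb E[Y_j\mid\mathcal G_{t_j}]-\gamma)$ and $x=\eta(g_{t_j}-\gamma)$. Since $(w-x)^+\le\eta\,\mathbb E[P_j\mid\mathcal G_{t_j}]$, the tower rule yields

$$\mathbb E\Big[\big(1+\eta(Y_j-\gamma)\big)e^{-\eta(g_{t_j}-\gamma)}\,\Big|\,\mathcal G_{s_j}\Big]\le1+2\eta\kappa/q\le e^{2\eta\kappa/q}.$$

Hence (5) remains a supermartingale with $g_{t_j}+2\kappa/q$ in place of $\mu_j$, and the rest of Step 2 gives the claim. $\square$
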